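# Limits of the empirical Bayes improvement of Kalman type smoothers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $Y_i\sim N(\mu_i,1)$, $i=1,\dots,n$. Greenshtein, Mansura and Ritov improve the Kalman smoother by predicting $\mu_i$ from the other observations and applying an empirical Bayes rule to the residual. We show that an estimator of this form, with any predictor, is Bayes only if the means are jointly normal or independent. We then construct an estimator whose risk is never larger than that of theirs. Its total risk is smaller by order $n$ if the prediction errors have a non-normal limiting distribution, the predictor has summable Lipschitz constants below one, and the noise contributes a non-vanishing variance to the predictor. The gain per observation is at least of second order in the sensitivity of a linear predictor, and of fourth order in that of a nonlinear one. Both exponents are sharp. In contrast, the sequential form of the method can be exactly optimal for dependent non-normal means.

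## 1. Introduction and Preliminaries

We observe $Y_i=\mu_i+\varepsilon_i$, $i=1,\dots,n$, with i.i.d. standard normal errors, and estimate $\mu$ under the loss $\|\hat\mu-\mu\|^2$. The vector $\mu$ is either fixed or random and independent of the errors. The risk at a fixed $\mu$ is denoted $R(\mu,\hat\mu)$.

A *predictor* $\tilde\mu_i$ is a measurable function of $Y_{-i}=(Y_j)_{j\ne i}$. Put $Z_i=Y_i-\tilde\mu_i$ and $\nu_i=\mu_i-\tilde\mu_i$. Greenshtein, Mansura and Ritov (2014), henceforth GMR, study the estimators

$$\hat\mu_i=\tilde\mu_i+g(Z_i),\qquad i=1,\dots,n. \tag{1}$$

A journal version is Greenshtein et al. (2019). The class (1) joins two classical procedures. A linear predictor with a linear $g$ gives the Kalman smoother, and a constant predictor gives the compound decision rules of Robbins (1951). GMR learn the best $g$ from the data. They show that it improves on the Kalman smoother by order $n$ when the $\nu_i$ have a non-normal limiting distribution.

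We ask whether this improvement can be final. In the retrospective problem, where all the observations are available, the answer has three parts.

* The class (1) contains the Bayes estimator only in the two classical cases. No regularity of the predictor is needed for this (Theorem 1).
* Under Assumptions 1–3 below, the GMR estimator is itself improved by order $n$, by an estimator that does at least as well at every $\mu$ and every $n$ (Theorem 3). This covers the non-normal autoregressions of their simulation study.
* For a fixed non-normal empirical Bayes rule and Lipschitz constants below one, the gain has a finite sample lower bound in terms of the sensitivity of the predictor (Theorem 2). No estimator can achieve better exponents (Proposition 1).

Our constants come from compactness arguments, and we do not evaluate them.

### 1.1 Admissibility and conditional specification

By Brown (1971), an admissible estimator of a normal mean is a gradient field. See Cohen (1966) for linear estimators and Berger and Srinivasan (1978) for extensions. That a non-gradient estimator is inadmissible is therefore classical. It leaves two questions. One is whether a well chosen nonlinear predictor can make (1) a gradient, or nearly one. The other is whether the defect is of order $n$, since compound decision theory ignores $o(n)$ terms.

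The first question is related to Narumi's (1923) problem of finding joint densities whose conditionals are location families. Arnold et al. (1999) survey it, and the case of normal conditionals goes back to Bhattacharyya (1943). Nonlinear solutions do exist, for example the logarithms of variables with gamma or Pareto conditionals. We claim no priority for the elementary calculation in Lemma 2. Our points are that Gaussian noise excludes such solutions, and that the exclusion is stable with a sharp exponent.

For the second question we solve a differential inequality of the kind studied by Stein (1981) and Brown (1988). We use a principal eigenfunction, as Bickel (1981) did for a bounded normal mean.

Richer procedures than (1) are known. Sivaramakrishnan and Weissman (2008) compete with sliding window rules for bounded signals. Han and Zhang (2026) study coordinate-wise empirical Bayes under correlated noise, and show by an example that it may miss the full Bayes risk. These works do not determine when the hybrid (1) is suboptimal, or dominate it.

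### 1.2 Scores of normal mixtures

Let $\varphi$ be the standard normal density. For a distribution $G$ on $\mathbb R$ put $f_G=G*\varphi$ and $h_G=f_G'/f_G$. Since $\varepsilon_i$ is independent of $\nu_i$, the best $g$ in (1) is $z+h_G(z)$, where $G$ is the average distribution of the $\nu_i$. The estimator is then $Y_i+h_G(Z_i)$.

We use the following standard facts.

* The function $f_G$ is entire, and $h_G'\ge-1$.
* The derivative $h_G'$ is real analytic and not identically zero, so its zeros are isolated.
* The score $h_G$ is affine if and only if $G$ is normal. Point masses count as normal throughout.
* Weak convergence of $G$ implies locally uniform convergence of $h_G$ and of each of its derivatives.

**Lemma 1.** *If $h=h_G$ satisfies $h''=(\gamma_1h+\gamma_2)h'$ on an interval, with constants $\gamma_1,\gamma_2$, then $G$ is normal.*

*Proof.* By analyticity, $h'=\gamma_1h^2/2+\gamma_2h+\gamma_3$ on all of $\mathbb R$. A nonconstant solution of this equation is strictly monotone. It is decreasing, because a log-convex function on $\mathbb R$ is not integrable.

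Suppose $\gamma_1\ne0$. An unbounded solution would explode at a finite point, so $h$ runs between two real roots of the quadratic. Hence $h(z)=c_0-c_1\tanh(c_2(z-z_0))$ with $c_1,c_2>0$, and
$$f_G(z)=Ce^{c_0z}\cosh(c_2(z-z_0))^{-c_1/c_2}.$$
This is unbounded near the complex point $z_0+\mathrm i\pi/(2c_2)$, although $f_G$ is entire.

If $\gamma_1=0\ne\gamma_2$, then $h'(z)=-Ce^{\gamma_2z}$ with $C>0$, contradicting $h'\ge-1$. Thus $\gamma_1=\gamma_2=0$ and $h$ is affine. ∎

### 1.3 Assumptions

These assumptions are needed only for Theorem 3. The means and the predictors may depend on $n$.

**Assumption 1.** The predictor $\tilde\mu_i$ is Lipschitz in $Y_j$ with constant $\rho_{|i-j|}$. The sequence $(\rho_k)$ does not depend on $n$, $\sum_k\rho_k<\infty$, and every $\rho_k<1$.

GMR require $\rho_k=O(k^{-2})$, but not $\rho_k<1$. The latter holds for steady state Kalman predictors, and Example 1 shows its role.

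**Assumption 2.** The empirical distribution $F^n_\nu$ of $\nu_1,\dots,\nu_n$ converges weakly, in probability, to a fixed non-normal distribution $G$.

**Assumption 3.** $\liminf_n n^{-1}\sum_i E\operatorname{Var}(\tilde\mu_i\mid\mu)>0$.

Assumption 2 excludes Kalman's case and Assumption 3 excludes Robbins's.

## 2. Retrospective estimation

Choose two indices $i,j$ and freeze the other observations. Write $x,y$ for $Y_i,Y_j$, and $a(y),b(x)$ for $\tilde\mu_i,\tilde\mu_j$. The estimator of $(\mu_i,\mu_j)$ is $(x,y)+v(x,y)$, where

$$v(x,y)=\bigl(h_1(x-a(y)),\;h_2(y-b(x))\bigr). \tag{2}$$

We allow two different scores $h_l=h_{G_l}$, and write $w_l=h_l'$. The field $v$ is a gradient exactly when

$$a'(y)\,w_1(x-a(y))=b'(x)\,w_2(y-b(x)). \tag{3}$$

**Lemma 2.** *Suppose that $a,b$ are smooth and (3) holds near $(x_0,y_0)$. If $a'(y_0)\ne0$ and $a'(y_0)b'(x_0)\ne1$, then $G_1$ is normal.*

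*Proof.* After moving $x_0$ slightly, we may assume that the left side of (3) is nonzero. Then all four factors are nonzero nearby.

Put $z_1=x-a(y)$, $z_2=y-b(x)$ and $L_l=\log|w_l|$. Take logarithms of absolute values in (3) and apply $\partial_x\partial_y$. This gives $a'(y)L_1''(z_1)=b'(x)L_2''(z_2)$. Dividing by (3),
$$L_1''(z_1)/w_1(z_1)=L_2''(z_2)/w_2(z_2).$$
The map $(x,y)\mapsto(z_1,z_2)$ has Jacobian $1-a'b'\ne0$, so $(z_1,z_2)$ fills an open rectangle. Both sides therefore equal a constant $\gamma_1$. Integration gives $L_1'=\gamma_1h_1+\gamma_2$, and Lemma 1 applies. ∎

### 2.1 When is the estimator Bayes?

Under any prior, $Y$ has a smooth positive density $p$, and the Bayes estimator is $Y+\nabla\log p(Y)$.

**Theorem 1.** *For an arbitrary prior on $\mathbb R^n$, the following are equivalent.*

*i) There are predictors $\tilde\mu_i$ and measurable functions $g_i$ such that $\tilde\mu_i+g_i(Y_i-\tilde\mu_i)$ is almost surely the Bayes estimator of $\mu_i$, for every $i$.*

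*ii) There is a set $S$, possibly empty, such that $\mu_S$ is multivariate normal, and $\mu_S$ and the variables $\mu_i$, $i\notin S$, are mutually independent.*

*If i) holds with a common $g$, then either $\mu$ is multivariate normal, or the $\mu_i$ are i.i.d. up to additive constants.*

*Proof.* If ii) holds, use the Kalman predictor on $S$ and the zero predictor off $S$.

Assume i). Every conditional density of $Y_i$ given $Y_{-i}$ has the form $f_G$. Fixing a typical value of $Y_{-i}$ shows that $g_i(z)-z=h_{G_i}(z)$ a.e., for some $G_i$. The conditional density is therefore $f_{G_i}(\cdot-\tilde\mu_i)$ almost surely. Hence $\tilde\mu_i$ equals a.e. the conditional median minus a constant, which is smooth by the implicit function theorem. With this version of $\tilde\mu_i$, the identity $\partial_i\log p=h_{G_i}(y_i-\tilde\mu_i)$ holds everywhere, and so does (3).

Let $G_i$ be non-normal, and suppose $\partial_j\tilde\mu_i\ne0$ somewhere. Freeze the remaining coordinates there, so that $a'\ne0$ on an interval $J$. Lemma 2 forces $a'(y)b'(x)=1$ on $\mathbb R\times J$. Thus $a'=\theta$ on $J$ and $b'=1/\theta$ on $\mathbb R$, for a constant $\theta$. The conditional density of the pair, with marginals $p_1,p_2$, is
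$$p_2(y)f_{G_i}(x-a(y))=p_1(x)f_{G_j}(y-b(x)).$$
Differentiating logarithms in the direction $(\theta,1)$ gives $\theta(\log p_1)'(x)=(\log p_2)'(y)$ on $\mathbb R\times J$. Then $\log p_1$ is affine on $\mathbb R$, which is impossible for a density. So $\tilde\mu_i$ is constant, and $Y_i$ is independent of $Y_{-i}$.

Let $S=\{i:G_i\text{ is normal}\}$, and let $p_S$ be the density of $Y_S$. Each $\partial_i^2\log p_S$ is constant. Hence $\log p_S$ is a diagonal quadratic plus a polynomial that is affine in each variable. If that polynomial had degree at least three, its leading homogeneous part would be positive at some vector of signs. The bounded function $p_S$ would then be unbounded along that ray. So $Y_S$ is normal.

Dividing the characteristic function of $Y$ by that of the noise gives ii). For a common $g$ all the $G_i$ coincide, which gives the last assertion. ∎

### 2.2 A correction that never increases the risk

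Let $Q$ be a closed unit square and let $v:Q\to\mathbb R^2$ be continuous. Write $H^1(Q)$ for the Sobolev space of square integrable functions with square integrable gradient. Define
$$d(v)=\inf_{\ell\in H^1(Q)}\|v-\nabla\ell\|_{L^2(Q)},\qquad 
\kappa(v)=\min_{\psi\in H^1(Q),\ \int\psi^2=1}\ \int_Q|2\nabla\psi-\psi v|^2 .$$

**Lemma 3.** *There is a unique positive minimizer $\psi$. The field $v^*=2\nabla\psi/\psi$ satisfies, for every positive $p\in C^1(Q)$,*
$$\int_Q|v^*-\nabla\log p|^2p+\kappa(v)\int_Qp=\int_Q|v-\nabla\log p|^2p. \tag{4}$$
*Moreover $\kappa(v)\ge c\,d(v)^2$, where $c>0$ depends only on an upper bound for $\|v\|_\infty$.*

*Proof.* A minimizer exists by Rellich's theorem, and $\kappa(v)\le\|v\|_\infty^2$. Its absolute value is also a minimizer, so take $\psi\ge0$. The Euler equation is
$$\int_Q(2\nabla\psi-\psi v)\cdot(2\nabla\chi-\chi v)=\kappa(v)\int_Q\psi\chi,\qquad\chi\in H^1(Q). \tag{5}$$

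Reflect $\psi$ and the vector field $v$ repeatedly across the sides of $Q$. By (5), $\psi$ becomes a nonnegative weak solution, on the plane, of a uniformly elliptic divergence form equation with bounded coefficients. Harnack's inequality for such solutions (Gilbarg and Trudinger, 2001, Theorem 8.20) gives $\sup_Q\psi\le C\inf_Q\psi$, with $C$ depending only on the bound for $v$. Thus $1/C\le\psi\le C$. The same bound applies to the absolute value of any minimizer. So every minimizer has constant sign, no two are orthogonal, and uniqueness follows.

Put $u=v^*-v$ and take $\chi=p/\psi$ in (5). We obtain
$$\int_Q p\,u\cdot(2\nabla\log p-u-2v)=\kappa(v)\int_Q p,$$
which is (4). Finally, $v^*$ is a gradient, so $d(v)^2\le\int|u|^2\le C^2\int\psi^2|u|^2=C^2\kappa(v)$. ∎

Now let $\hat\mu$ be any continuous estimator, and let $\mathcal P$ be a collection of disjoint pairs of indices. For each $\{i,j\}\in\mathcal P$:

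1. Find the square $Q$ of the integer grid that contains $(Y_i,Y_j)$.
2. With the other observations frozen, regard $(\hat\mu_i-Y_i,\hat\mu_j-Y_j)$ as a field $v$ on $Q$, and put $\kappa_{ij}=\kappa(v)$.
3. Estimate $(\mu_i,\mu_j)$ by $(Y_i,Y_j)+v^*(Y_i,Y_j)$.

Leave unpaired coordinates unchanged, and call the result $\hat\mu^{\mathcal P}$. By uniqueness and compactness, $v^*\in L^2(Q)$ depends continuously on $v$, so $\hat\mu^{\mathcal P}$ has a measurable version.

Let $p$ in (4) be the normal density of $(Y_i,Y_j)$. Then $|v-\nabla\log p|^2$ is the loss on the pair. Sum over the squares, integrate over the other observations, and sum over the pairs. This yields

$$R(\mu,\hat\mu^{\mathcal P})+\sum_{\{i,j\}\in\mathcal P}E_\mu\kappa_{ij}=R(\mu,\hat\mu)\qquad\text{for every }\mu\in\mathbb R^n. \tag{6}$$

### 2.3 The size of the gain

The main step is a stable version of Lemma 2. Norms of functions on $[0,1]$ are $L^2$ norms unless indicated otherwise.

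**Lemma 4.** *Let $\mathcal K$ be a weakly compact set of non-normal distributions, and let $\rho<1$. There is $c>0$ with the following property. Let $G_1,G_2\in\mathcal K$, let $a,b$ be $\rho$-Lipschitz functions on $[0,1]$ with integral zero, and put $\lambda^2=\|a\|^2+\|b\|^2$. Then the field (2) on $[0,1]^2$ satisfies $d(v)\ge c\lambda^2$. If $a$ and $b$ are affine, then $d(v)\ge c\lambda$.*

The proof is in the Appendix.

Define the *sensitivity* $\lambda_{ij}$ by $\lambda_{ij}^2=\operatorname{Var}\tilde\mu_i+\operatorname{Var}\tilde\mu_j$. Here the variances are taken with $(Y_i,Y_j)$ redrawn uniformly from its grid square and the other observations fixed. For a linear predictor $\tilde\mu_i=\sum_j b_{ij}Y_j$, we have $\lambda_{ij}^2=(b_{ij}^2+b_{ji}^2)/12$.

**Theorem 2.** *Let $\mathcal K$ and $\rho$ be as in Lemma 4, and let $M>0$. Suppose that each predictor is $\rho$-Lipschitz in each observation, and that $\hat\mu_i=Y_i+h_{G_i}(Z_i)$ with $G_i\in\mathcal K$. There is $c=c(\mathcal K,\rho,M)>0$ such that, for every $n$, $\mathcal P$ and $\mu\in\mathbb R^n$,*
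$$R(\mu,\hat\mu^{\mathcal P})\le R(\mu,\hat\mu)-c\sum_{\{i,j\}\in\mathcal P}E_\mu\bigl[\lambda_{ij}^4;\ |Z_i|,|Z_j|\le M\bigr].$$
*For affine predictors the same holds with $\lambda_{ij}^2$ in place of $\lambda_{ij}^4$.*

*Proof.* Suppose $|Z_i|,|Z_j|\le M$. Translate the grid square to $[0,1]^2$ and center $a$ and $b$. This amounts to shifting $G_i$ and $G_j$ by at most $M+2$. Such shifts of members of $\mathcal K$ form a compact set of non-normal distributions, and the corresponding fields are uniformly bounded. Lemmas 3 and 4 give $\kappa_{ij}\ge c\lambda_{ij}^4$, or $\kappa_{ij}\ge c\lambda_{ij}^2$ in the affine case. Now use (6) and $\kappa_{ij}\ge0$. ∎

We turn to the data driven estimator of GMR,
$$\hat\mu^I_i=Y_i+\frac{\hat f'(Z_i)}{\hat f(Z_i)},\qquad \hat f(z)=\frac1n\sum_{l=1}^nK_\sigma(z-Z_l),$$
where $K_\sigma$ is the logistic kernel with bandwidth $\sigma=1/\log n$.

For $k\ge1$ and $r\in\{0,1\}$, let $\mathcal P_{k,r}$ consist of the pairs $\{i,i+k\}\subset\{1,\dots,n\}$ with $\lfloor i/k\rfloor\equiv r\pmod 2$. These pairs are disjoint. Define
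$$\hat\mu^{II}=\sum_{k\ge1}\sum_{r=0,1}2^{-k-1}(\hat\mu^I)^{\mathcal P_{k,r}}.$$
The construction does not use $G$ or any model for $\mu$.

**Theorem 3.** *i) Under Assumption 1, $R(\mu,\hat\mu^{II})\le R(\mu,\hat\mu^I)$ for all $n\ge2$ and all $\mu\in\mathbb R^n$.*

*ii) Under Assumptions 1–3 there is $c>0$ such that, for all large $n$,*
$$E\|\hat\mu^{II}-\mu\|^2\le E\|\hat\mu^I-\mu\|^2-cn.$$

Part i) follows from (6) and the convexity of the loss. Part ii) is proved in the Appendix.

**Corollary 1.** *Let $\mu_i=\phi\mu_{i-1}+U_i$ be stationary, with $0<|\phi|<1$ and i.i.d. non-normal innovations of mean zero and finite variance. Let $\tilde\mu_i=\sum_{j\ne i}b_{i-j}Y_j$ use the steady state Kalman weights. Then both parts of Theorem 3 hold.*

*Proof.* We have $b_k=-c_k/c_0$, where the $c_k$ are the Fourier coefficients of the reciprocal of the spectral density of $Y$. This reciprocal is positive, analytic and nonconstant. Hence the $b_k$, $k\ne0$, are smaller than one in modulus, decay geometrically, and are not all zero. This gives Assumptions 1 and 3.

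The effect of the two ends of the sample is negligible, so by the ergodic theorem $F^n_\nu$ converges to the law of the stationary prediction error. That error is a nonzero multiple of some $U_l$ plus an independent variable. By Cramér's decomposition theorem it is not normal. ∎

## 3. Sequential estimation

Our correction changes the estimate of the earlier mean in a pair by using the later observation. A sequential estimator cannot do this, and in fact Theorems 1 and 2 have no sequential counterpart.

Let $0<|\theta|<1$, and let $Y$ be the stationary solution of
$$Y_i=\theta Y_{i-1}+V_i+2\xi_i,$$
where the $V_i$ are uniform signs, the $\xi_i$ are standard normal, and all are independent. The Gaussian component of $Y$ has spectral density $4/|1-\theta e^{\mathrm i\omega}|^2>1$, on the scale where standard white noise has density one. So $Y$ can be realized as $\mu+\varepsilon$, with $\mu$ stationary, dependent and non-normal.

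Let $G$ be the law of $V_1+\sqrt3\,\xi_1$. For $i\ge2$, the conditional density of $Y_i$ given the past is $f_G(\cdot-\theta Y_{i-1})$. Therefore
$$E(\mu_i\mid Y_1,\dots,Y_i)=Y_i+h_G(Y_i-\theta Y_{i-1}).$$
This is the empirical Bayes correction of the Kalman one step predictor $\theta Y_{i-1}$, and no sequential estimator has smaller Bayes risk.

## 4. Examples

In this section $n$ is even, $\mathcal P=\{\{1,2\},\{3,4\},\dots\}$, and $j$ denotes the partner of $i$. The pairs of means are i.i.d. For a given predictor, the *gap* is the smallest Bayes risk attainable by (1), minus the unrestricted Bayes risk, divided by $n$.

We first show that the exponents in Theorem 2 are sharp. Let
$$(\mu_i,\mu_j)=(V_1,V_2)+(\xi_1,\xi_2),$$
where $V_1,V_2$ are independent uniform signs, and $(\xi_1,\xi_2)$ is an independent normal pair with zero means, unit variances and correlation $t$. The marginal score of $Y_i$ is
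$$h(z)=-z/2+\tfrac12\tanh(z/2),\qquad -\tfrac12\le h'\le-\tfrac14 .$$

**Proposition 1.** *As $t\downarrow0$, the gap is of exact order $t^2$ for the Kalman predictor $\tilde\mu_i=tY_j/3$. It is of exact order $t^4$ for the predictor $\tilde\mu_i=-t\,h(Y_j)$. In both cases $\lambda_{ij}$ is of exact order $t$. Hence neither exponent in Theorem 2 can be lowered, whatever estimator replaces $\hat\mu^{\mathcal P}$.*

*Proof.* The claim about $\lambda_{ij}$ follows from the slopes of the predictors.

For either predictor, the law $G_t$ of $\nu_i$ is continuous in $t$, and $G_0$ is non-normal. The normal laws form a closed set, so $\{G_t:0\le t\le t_0\}$ is a compact set of non-normal laws for small $t_0$. Integrating Theorem 2 against the prior gives the lower bounds.

For the upper bounds, let $p_t(x,y)$ be the density of an observed pair. It is a mixture of four normal densities with a common covariance matrix. Direct differentiation bounds $|\partial_t^2\nabla\log p_t|$ by $C(1+x^2+y^2)$ for $0\le t\le1$. Also $\partial_tp_t=\partial_x\partial_yp_t$, so $\partial_t\log p_t=h(x)h(y)$ at $t=0$. Since $h''$ is bounded,
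$$\begin{aligned}\partial_x\log p_t&=h(x)+t\,h'(x)h(y)+O\bigl(t^2(1+x^2+y^2)\bigr)\\&=h\bigl(x+t\,h(y)\bigr)+O\bigl(t^2(1+x^2+y^2)\bigr).\end{aligned}$$
The excess Bayes risk of an estimator is its mean squared distance from the Bayes estimator. For $Y_i+h(Z_i)$ it is thus $O(t^4)$ per coordinate with the second predictor, and $O(t^2)$ with the first. ∎

**Example 1.** Theorem 2 fails for $\rho=1$. Take $(\mu_i,\mu_j)=(W+V,W-V)$, where $V$ is a uniform sign and $W\sim N(0,s^2)$ is independent of it. Let $\tilde\mu_i=Y_j$. The law $G$ of $\nu_i$ is that of $2V+N(0,1)$, which is non-normal. Neither $G$, nor $\lambda_{ij}$, nor the law of $(Z_i,Z_j)$ depends on $s$.

The sum and the difference of the two observations are independent, so the Bayes estimator is
$$Y_i+h_G(Z_i)-\frac{Y_i+Y_j}{4s^2+2}.$$
The gap is $1/(4s^2+2)$, which tends to zero as $s\to\infty$.

At the other extreme, the gap can be almost the whole risk of the naive estimator $Y$.

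**Proposition 2.** *For every $\eta>0$ there is a finitely supported law for the pairs with Bayes risk at most $\eta n$, under which every estimator (1) whose predictors are 1-Lipschitz in each observation has Bayes risk at least $(1-\eta)n$.*

*Proof.* Draw $\lceil N^{3/2}\rceil$ independent uniform points in $[0,N]^2$, and let the pairs be uniform on them. We show that this works with probability tending to one as $N\to\infty$.

For any fixed $r$, the fraction of points having a neighbor within distance $r$ tends to zero in probability. At the other points, the nearest point rule errs only if the noise vector has length at least $r/2$. Its error never exceeds twice that length. Since $r$ is arbitrary, the Bayes risk per coordinate tends to zero.

For the lower bound, condition on the observations outside the pair. Then $\tilde\mu_i=a(Y_j)$ with $a$ 1-Lipschitz, and we may assume $a(0)=0$. The best $g$ has risk $1-EH^2$, where $H=E(\varepsilon_i\mid Z_i)$. By Hölder's and Jensen's inequalities, $EH^2\le3^{1/3}(E|H|)^{2/3}$. Furthermore
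$$E|H|=\sup_{|\chi|\le1}E\,\Gamma_{\chi,a}(\mu_i,\mu_j),\qquad \Gamma_{\chi,a}(m_1,m_2)=E\,(\chi*\varphi)'\bigl(m_1-a(m_2+\varepsilon_j)\bigr).$$

Integration in $m_1$ shows that the average of $\Gamma_{\chi,a}$ over $[0,N]^2$ is at most $2/N$. The function $(\chi*\varphi)'$ is bounded by one and 1-Lipschitz. Up to a vanishing error, $\Gamma_{\chi,a}$ depends on this function and on $a$ only through their restrictions to intervals of length $O(N)$. For each $\delta>0$, the family $\{\Gamma_{\chi,a}\}$ therefore has a uniform $\delta$-net of size $\exp(C_\delta N)$.

There are $\lceil N^{3/2}\rceil$ points, so Hoeffding's inequality and a union bound give $\sup_aE|H|\to0$ in probability. The other coordinate is treated in the same way. ∎

## 5. Appendix: Proofs of Lemma 4 and Theorem 3

### Proof of Lemma 4

Let $\alpha,\beta\in C_c^\infty(0,1)$. The field $(\alpha(x)\beta'(y),-\alpha'(x)\beta(y))$ is orthogonal to all gradients. With Poincaré's inequality on $(0,1)$, this gives

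$$\Bigl|\iint\alpha\beta'v_1-\alpha'\beta v_2\Bigr|\le d(v)\,\|\alpha'\|\,\|\beta'\|. \tag{7}$$

By integration by parts, the integral in (7) equals $\iint\alpha\beta D$, where
$$D(x,y)=a'(y)w_1(x-a(y))-b'(x)w_2(y-b(x)).$$

Suppose the first assertion is false. Then there are $a_m,b_m,G_{1m},G_{2m}$ with $\lambda_m>0$ and $d_m:=d(v_m)=o(\lambda_m^2)$. Along a subsequence, $G_{lm}\to G_l\in\mathcal K$, and $a_m\to a$, $b_m\to b$ uniformly. We write $h_{lm},w_{lm}$ for the scores and their derivatives, and $h_l,w_l$ for their limits.

*Step 1: the limits $a$ and $b$ vanish.* The limiting field has $d(v)=0$, so (3) holds a.e. Given $y_0\in(0,1)$, choose $x$ such that (3) holds for almost all $y$ and $w_1(x-a(y_0))\ne0$. Near $y_0$, the Lipschitz function $a$ solves
$$a'(y)=\frac{b'(x)\,w_2(y-b(x))}{w_1(x-a(y))},$$
so it is smooth. The same holds for $b$. Since $|a'b'|\le\rho^2<1$ and $G_1$ is non-normal, Lemma 2 gives $a'\equiv0$. By symmetry $b'\equiv0$. Both functions have integral zero, so $a=b=0$. In particular $\lambda_m\to0$.

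*Step 2: we may take $a_m$ and $b_m$ smooth.* Fix $\alpha$ with $\int\alpha w_1\ne0$, and put
$$H_m(s)=\int\alpha(x)h_{1m}(x-s)\,dx .$$
For large $m$, $H_m$ is invertible on a fixed neighborhood of zero, and the first two derivatives of its inverse are bounded uniformly in $m$. Put also
$$r_m(y)=\int\alpha'(x)\bigl[h_{2m}(y-b_m(x))-h_{2m}(y)\bigr]dx,\qquad R_m(y)=\int_0^yr_m .$$
Then $\|R_m\|_{C^2}=O(\lambda_m)$. Since $\int\alpha'=0$, inequality (7) reads
$$\Bigl|\int\beta'(y)\bigl[H_m(a_m(y))+R_m(y)\bigr]dy\Bigr|\le Cd_m\|\beta'\|.$$

The derivatives $\beta'$ are dense among the $L^2$ functions with integral zero. Hence $\|H_m(a_m)+R_m-c_m\|\le Cd_m$ for some constants $c_m$. It follows that $c_m=H_m(0)+O(\lambda_m)$. The function $\bar a_m=H_m^{-1}(c_m-R_m)$ therefore satisfies
$$\|\bar a_m\|_{C^2}=O(\lambda_m),\qquad\|\bar a_m-a_m\|=O(d_m).$$

Construct $\bar b_m$ in the same way. Replacing $a_m,b_m$ by $\bar a_m,\bar b_m$ changes the field by $O(d_m)$ in $L^2$. Its distance from the gradients thus remains $o(\lambda_m^2)$. Along a further subsequence, $\bar a_m/\lambda_m\to A$ and $\bar b_m/\lambda_m\to B$ in $C^1$, where $\int A=\int B=0$ and $\|A\|^2+\|B\|^2=1$.

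*Step 3: the first order terms.* For the modified field, uniformly on the square,

$$\begin{aligned}D_m(x,y)={}&\bar a_m'(y)w_{1m}(x)-\bar b_m'(x)w_{2m}(y)\\&-(\bar a_m\bar a_m')(y)\,w_{1m}'(x)+(\bar b_m\bar b_m')(x)\,w_{2m}'(y)+O(\lambda_m^3).\end{aligned} \tag{8}$$

By (7), $\iint\alpha\beta D_m=o(\lambda_m^2)$, uniformly over test functions with $\|\alpha'\|$ and $\|\beta'\|$ bounded. Dividing by $\lambda_m$ and passing to the limit gives $A'(y)w_1(x)=B'(x)w_2(y)$. Consequently, for a constant $\theta$,

$$A'=\theta w_2,\qquad B'=\theta w_1. \tag{9}$$

Here $\theta\ne0$, since otherwise $A=B=0$.

*Step 4: the second order terms.* Take any $\alpha,\beta$ with $\int\alpha w_1=\int\beta w_2=0$. Adding vanishing multiples of fixed test functions produces $\alpha_m,\beta_m$ with $\int\alpha_mw_{1m}=\int\beta_mw_{2m}=0$. Against $\alpha_m\beta_m$, the first line of (8) integrates to exactly zero.

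Divide by $\lambda_m^2$ and pass to the limit. By (9), $AA'$ is $\theta^2h_2w_2$ plus a multiple of $w_2$, and $BB'$ is $\theta^2h_1w_1$ plus a multiple of $w_1$. We obtain
$$\int\beta h_2w_2\int\alpha w_1'=\int\beta w_2'\int\alpha h_1w_1 .$$

The functions $w_2$ and $h_2w_2$ are linearly independent on $(0,1)$. So we may fix $\beta$ with $\int\beta w_2=0$ and $\int\beta h_2w_2=1$. Put $\gamma_1=\int\beta w_2'$. Then $w_1'-\gamma_1h_1w_1$ is orthogonal to every test function that is orthogonal to $w_1$. It is therefore a multiple of $w_1$. By Lemma 1, $G_1$ is normal, a contradiction.

For the affine case, suppose only that $d_m=o(\lambda_m)$. Step 1 is unchanged and Step 2 is unnecessary. Step 3 again gives (9) with $\theta\ne0$. Now $A'$ is constant, so $w_2$ is constant and $G_2$ is normal, again a contradiction. ∎

### Proof of Theorem 3 ii)

*The estimated score.* By Assumption 1, changing one observation by $\delta$ changes the vector $Z$ by at most $(1+2\sum_k\rho_k)|\delta|$ in $\ell_1$ norm. So for $l=0,1$, the value $\hat f^{(l)}(z)$ is Lipschitz in each observation with constant $C\sigma^{-3}/n$. By the Efron–Stein inequality, its variance given $\mu$ is at most $C\sigma^{-6}/n$.

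Since $\varepsilon_i$ is independent of $\nu_i$ given $\mu$, the conditional mean of $\hat f^{(l)}(z)$ is $E[(F_\nu^n*\varphi^{(l)}*K_\sigma)(z)\mid\mu]$. By Assumption 2 this converges to $f_G^{(l)}(z)$ uniformly in $z$, in probability. Also, $\hat f^{(l)}$ is $C\sigma^{-3}$-Lipschitz in $z$. Chebyshev's inequality on a grid of mesh $\sigma^4$ now shows that $\hat f^{(l)}\to f_G^{(l)}$ uniformly on bounded intervals, in probability.

Moving $(Y_i,Y_j)$ within its grid square changes $\hat f$ and $\hat f'$ by $O(\sigma^{-3}/n)$, and changes $Z_i$ and $Z_j$ by at most $2$. Fix $M$. With probability tending to one, simultaneously for all pairs with $|Z_i|,|Z_j|\le M$, the field of $\hat\mu^I$ on the square is uniformly within $o(1)$ of the field (2) with $h_1=h_2=h_G$.

The functional $d$ is 1-Lipschitz in $L^2$. Arguing as in Theorem 2, we get $\kappa_{ij}\ge c_M\lambda_{ij}^4-o(1)$ for those pairs. Since $\lambda_{ij}\le1$ and $\kappa_{ij}\ge0$,

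$$E\kappa_{ij}\ge c_M\,E\bigl[\lambda_{ij}^4;\ |Z_i|,|Z_j|\le M\bigr]-o(1), \tag{10}$$

uniformly in $i,j$.

*The sensitivities.* Let $I_{ij}=E\operatorname{Var}(\tilde\mu_i\mid Y_{-j},\mu)$. Then $I_{ij}\le\rho_{|i-j|}^2$, and the Efron–Stein inequality gives $E\operatorname{Var}(\tilde\mu_i\mid\mu)\le\sum_{j\ne i}I_{ij}$. By Assumptions 1 and 3 there is a fixed $k_0$ such that
$$\liminf_n\frac1n\sum_{0<|i-j|\le k_0}I_{ij}>0 .$$

We claim that for each $\eta>0$ there is $C_\eta$ with $I_{ij}\le\eta+C_\eta E\lambda_{ij}^2$. Condition on $Y_{-j}$ and $\mu$. After translations, $\tilde\mu_i=a(Y_j)$, where $a$ is 1-Lipschitz, $a(0)=0$ and $\mu_j\in[0,1]$. The set of such $(a,\mu_j)$ is compact under locally uniform convergence.

Consider two continuous functionals on this set: the variance of $a(Y_j)$, and the expected variance of $a$ over the grid interval containing $Y_j$. The first is at most one. The second vanishes only when $a$ is constant, so it is bounded away from zero wherever the first is at least $\eta$. This proves the claim.

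Taking $\eta$ small, we see that $n^{-1}\sum_{0<|i-j|\le k_0}E\lambda_{ij}^2$ is bounded away from zero for large $n$. By Assumption 2, $\limsup_n n^{-1}\sum_iP(|Z_i|>M)$ tends to zero as $M\to\infty$. Using $\lambda_{ij}\le1$ and the Cauchy–Schwarz inequality, we can therefore fix $M$ so that

$$\liminf_n\frac1n\sum_{0<|i-j|\le k_0}E\bigl[\lambda_{ij}^4;\ |Z_i|,|Z_j|\le M\bigr]>0. \tag{11}$$

Finally, (6) and convexity give
$$E\|\hat\mu^{II}-\mu\|^2\le E\|\hat\mu^I-\mu\|^2-\sum_{k=1}^{k_0}2^{-k-1}\sum_{i=1}^{n-k}E\kappa_{i,i+k}.$$
The theorem follows from (10) and (11). ∎
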